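# The Complexity of Finding Optimum Multi-Threshold Policies for Age of Incorrect Information Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider push-based remote estimation of an $N$-state discrete-time Markov chain (DTMC) over a channel with discrete phase-type (DPH) delay. The source transmits once the age of incorrect information (AoII) reaches a threshold that depends on the current estimate. Choosing the thresholds is known to be a semi-Markov decision process (SMDP) with only $N$ states. Its action space is infinite, however, and we ask how hard it is to solve. For rational data written in binary, and polynomial AoII penalties with nonnegative coefficients, the answer is governed by an integer $L$ that we call the *effective period* of the source. Thresholds within a factor $1+\epsilon$ of the optimum can be found in time $L$ times a polynomial in the input size and $\log(1/\epsilon)$, and always $L\le \exp((1+o(1))\sqrt{N\ln N})$. The time is polynomial if the source is reversible, or if its self-transition probabilities are at least inverse polynomial. In general, with $\epsilon$ in binary, the problem is NP-hard even for ordinary AoII and a one-slot channel. Under the strong exponential time hypothesis, the factor $L$ cannot be improved to $L^{1-c}$ for any $c>0$. When the slope of a linear penalty may depend on the estimate, it is NP-hard even to come within a factor $\exp(N^c)$ of the optimum, for every $c<1/2$. The algorithm rests on a quantitative Perron–Frobenius theorem for sub-stochastic matrices.

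## I. Introduction

The AoII of a source $X_t$ and its remote estimate $\hat X_t$ is the length of the current mismatch [2],
$$\text{AoII}_t=t-\sup\{t'\le t: X_{t'}=\hat X_{t'}\}.$$
For continuous-time sources, optimum thresholds on AoII depend on both the source state and the estimate, and are expensive to compute [3]. For this reason, Cosandal, Ulukus and Akar [1] use one threshold $\tau_j$ per estimate $j$. With dual-regime absorbing Markov chains (DR-AMC), they reduce the choice of these thresholds to an $N$-state SMDP, which they solve by policy iteration; see also [4], [5].

Each policy improvement step in this method is a minimization over all positive integers. In [4], it is carried out by line search on a truncated range, and the continuous-time version [3] uses gradient descent. Related threshold classes are optimized by relative value iteration or bisection in [6]. Exhaustive search is reliable, but the relevant range of thresholds can be exponential in the input size. To our knowledge, no hardness result is known for this problem, and no subexponential algorithm with a guarantee. We provide both.

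The closest complexity results concern a single time index of a Markov chain or automaton. Encoding an assignment in the residues of that index modulo primes goes back to Stockmeyer and Meyer [7]. It gives NP-hardness for linear recurrences [8] and unary probabilistic automata [9], and we use it as well. It does not apply directly here, for two reasons. The source keeps transmitting after the threshold, which averages over residues. Moreover, a packet is delivered only through a self-transition, which disturbs periodicity. On the algorithmic side, [9] and [10] give exponential-time procedures for related problems. In particular, [9] passes to residue classes modulo the least common multiple of cycle lengths, for automata whose components are single cycles. We need a counterpart for arbitrary chains, whose periodicity may be only approximate.

Our contributions are as follows. i) We define the effective period $L$ and prove that all slowly decaying modes of the first regime lie close to $L$th roots of unity. The classical results [11], [12] locate one eigenvalue at a time, whereas we need one small $L$ that serves all of them. ii) For polynomial penalties with nonnegative coefficients, we compute $(1+\epsilon)$-optimum thresholds in time linear in $L$ and polynomial in the input size and $\log(1/\epsilon)$. iii) For binary-encoded inputs, we prove NP-hardness, and show that the linear dependence on $L$ is optimal under the strong exponential time hypothesis. For estimate-dependent slopes, we also prove inapproximability.

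### Notation

Vectors and matrices are bold. The vector $\mathbf 1$ has all entries one, $\mathbf e_x$ is the $x$th unit column vector, and $\|\cdot\|$ is the maximum absolute row sum. Landau's function $g(N)$ is the largest least common multiple of positive integers with sum at most $N$. It satisfies $\ln g(N)\sim\sqrt{N\ln N}$ [13]. We write $\mathrm{Bin}(t)$ for the number of heads in $t$ fair coin tosses.

## II. Effective Period and Powers of Sub-stochastic Matrices

Let $\mathbf Q=\{q_{yz}\}$ be a stochastic matrix of order $N\ge3$. Let $\mathbf A_j$ be $\mathbf Q$ without row and column $j$. This is the first-regime matrix of the DR-AMC for estimate $j$. A pair of positive integers $(L,W)$ is *admissible* if every eigenvalue $\mu$ of every $\mathbf A_j$ satisfies
$$|\mu^L-1|\le WL\,(1-|\mu|). \tag{1}$$

We use the Dmitriev–Dynkin inequality [11]: every eigenvalue $\nu$ of a stochastic matrix of order $N$ satisfies $1-\mathrm{Re}\,\nu\ge|\mathrm{Im}\,\nu|\tan(\pi/N)$. Consequently,
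$$1-\mathrm{Re}\,\nu\ \ge\ |1-\nu|\sin(\pi/N)\ \ge\ 2|1-\nu|/N. \tag{2}$$
Making $j$ absorbing shows that (2) applies to all powers of the eigenvalues of $\mathbf A_j$.

### A. Effective Period

**Definition 1 (Effective Period).** Let $M=32N^8$ and
$$\boldsymbol\sigma^x=\frac1M\sum_{t=0}^{M-1}\mathbf e_x^{\mathsf T}\mathbf Q^t,\qquad \bar{\boldsymbol\sigma}=\frac1N\sum_x\boldsymbol\sigma^x .$$
An edge $(y,z)$, possibly a loop, is *heavy* if $\bar\sigma_yq_{yz}\ge 1/(4N^4)$. Consider the strongly connected components of the graph of heavy edges that contain a cycle. The effective period $L(\mathbf Q)$ is the least common multiple of their periods.

For rational $\mathbf Q$, this number is computable in polynomial time. The components are disjoint and each period is at most the size of its component, so $L(\mathbf Q)\le g(N)$. An aperiodic chain can have a large effective period, since rarely used edges are ignored.

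**Theorem 1.** *The pair $(L(\mathbf Q),\,1024N^{11})$ is admissible.*

**Proof.** Let $\mu$ be an eigenvalue of $\mathbf A_j$, and put $\delta=1-|\mu|$. If $\delta>1/(512N^{11})$, the right side of (1) exceeds 2. We therefore assume $\delta\le 1/(512N^{11})=1/(16N^3M)$.

Take a right eigenvector $\mathbf u$, extend it by $u_j=0$, and normalize it so that $\max_y|u_y|=|u_x|=1$. By telescoping, every vector $\boldsymbol\phi$ with entries in $[0,1]$ satisfies
$$|\boldsymbol\sigma^x(\mathbf Q\boldsymbol\phi-\boldsymbol\phi)|\le 1/M, \tag{3}$$
and the same holds for $\bar{\boldsymbol\sigma}$.

*Step 1: Some cycle has $\sigma^x_yq_{yz}\ge1/(4N^3)$ on all its edges.* Otherwise, number the states $1,\dots,N$ so that every edge with this much flow increases the number. The other edges carry total flow less than $1/(4N)$. Let $\phi_y$ be the number of $y$ divided by $N$. Then the left side of (3) is at least
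$$\Big(1-\frac1{4N}\Big)\frac1N-\frac1{4N}\ge\frac1{2N},$$
a contradiction. The cycle is heavy because $\bar{\boldsymbol\sigma}\ge\boldsymbol\sigma^x/N$. Let $\mathcal C$ be its component and $d$ the period of $\mathcal C$.

*Step 2: The eigenvector rotates along heavy edges.* Now let $\phi_y=1-|u_y|^2$. For $y\ne j$, the identity $\sum_zq_{yz}u_z=\mu u_y$ gives
$$\sum_zq_{yz}|u_z-\mu u_y|^2\le\phi_y-(\mathbf Q\boldsymbol\phi)_y+2\delta. \tag{4}$$
The right side is nonnegative for $y=j$ too, since $\phi_j=1$. By (3), its average under $\bar{\boldsymbol\sigma}$ is at most $2/M$. Hence every heavy edge $(y,z)$ with $y\ne j$ satisfies
$$|u_z-\mu u_y|\le\sqrt{8N^4/M}=\frac1{2N^2}=:\kappa. \tag{5}$$

*Step 3: The eigenvector is large on $\mathcal C$.* Step 2 gives $\mathbf Q\boldsymbol\phi\le\boldsymbol\phi+2\delta\mathbf 1$. Since $\phi_x=0$, we get $\boldsymbol\sigma^x\boldsymbol\phi\le\delta M$. A state $y$ on the cycle of Step 1 thus has $\phi_y\le4N^3\delta M\le1/4$, that is, $|u_y|\ge\sqrt3/2$.

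Follow a simple heavy path from $y$, stopping if it reaches $j$. By (5), $|u|$ drops by at most $N(\kappa+\delta)<0.2$ along the way. Hence the path never reaches $j$, and $|u|>1/2$ on $\mathcal C$.

*Step 4: $\mu$ is close to a $d$th root of unity.* Summing (5) around a simple cycle of length $k$ in $\mathcal C$ gives $|\mu^k-1|\le2k\kappa<1$. Write $\mu=|\mu|\exp(2\pi \mathrm i\omega)$. Then
$$\mathrm{dist}(k\omega,\mathbb Z)\le|\mu^k-1|/4\le k\kappa/2,$$
so $\omega$ is within $\kappa/2$ of a fraction with denominator $k$.

Distinct fractions with denominators at most $N$ differ by at least $1/N^2>\kappa$. All simple cycles of $\mathcal C$ therefore give the same fraction, and its reduced denominator divides $d$. Thus $\mu$ is within $\delta+\pi\kappa\le2/N^2$ of a $d$th root of unity, and $\nu=\mu^d$ satisfies $|1-\nu|\le2/N$.

*Step 5: The distance is linear in $\delta$.* By (2) and Step 4,
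$$1-|\nu|^2=2(1-\mathrm{Re}\,\nu)-|1-\nu|^2\ge2|1-\nu|/N.$$
Hence $|1-\nu|\le N(1-|\nu|)\le Nd\delta$. Since $d$ divides $L=L(\mathbf Q)$, we obtain $|\mu^L-1|\le(L/d)|1-\nu|\le NL\delta$. ∎

Landau's function cannot be avoided here. Let $\mathbf A_j$ be $1-\delta$ times a permutation matrix of multiplicative order $g(N-1)$. For fixed $W$ and small enough $\delta$, no $L<g(N-1)$ satisfies (1). For two common classes of sources, much smaller pairs exist.

**Lemma 1.** *If $\mathbf Q$ is irreducible and reversible, then $(2,1)$ is admissible. If $q_{ii}\ge\alpha>0$ for all $i$, then $(1,\lceil N/(2\alpha)\rceil)$ is admissible.*

**Proof.** In the first case $\mathbf A_j$ is similar to a symmetric matrix. So $\mu$ is real and $|\mu^2-1|\le2(1-|\mu|)$.

In the second case $|\mu-\alpha|\le1-\alpha$, which is equivalent to $|1-\mu|^2\le2(1-\alpha)(1-\mathrm{Re}\,\mu)$. With (2), this gives
$$2(1-|\mu|)\ge1-|\mu|^2\ge2\alpha(1-\mathrm{Re}\,\mu)\ge4\alpha|1-\mu|/N. \qquad∎$$

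### B. Piecewise Polynomial Representation

Condition (1) is a Stolz-angle condition, of the kind familiar from the theory of Ritt operators [14]. It makes the powers of $\mathbf A_j$ nearly polynomial along long arithmetic progressions.

**Lemma 2.** *Let $(L,W)$ be admissible and $\mathbf A=\mathbf A_j$. For integers $t\ge0$, $K\ge1$ and $0\le s\le t/(2WL)$,*
$$\Big\|\mathbf A^{t+Ls}-\sum_{k<K}\binom sk\mathbf A^t(\mathbf A^L-\mathbf I)^k\Big\|\le \mathrm e^4(12t)^N2^{-K}. \tag{6}$$

**Proof.** The left side vanishes for $s<K$, so let $s\ge K$. Then $t\ge2L$. Put $\psi(z)=z^t(z^L-1)^K$. The remainder in Newton's forward formula is
$$\psi(\mathbf A)\sum_{i=0}^{s-K}\binom{s-1-i}{K-1}\mathbf A^{Li},$$
whose norm is at most $\binom sK\|\psi(\mathbf A)\|$.

Apply Cauchy's formula on the boundary of the union of the discs of radius $1/t$ around the eigenvalues. This contour has length at most $2\pi N/t$. On it, $|\det(z\mathbf I-\mathbf A)|\ge t^{-(N-1)}$, and every cofactor has modulus at most $3^N$. Thus $\|\psi(\mathbf A)\|\le(12t)^N\max|\psi|$, with the maximum taken over the discs.

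On the disc around $\mu$, put $y=(1-|\mu|)t+3$. Then $|z|^t\le \mathrm e^{4-y}$. Also $|z^L-\mu^L|\le3L/t$, so (1) gives $|z^L-1|\le WLy/t$. Since $y^K\mathrm e^{-y}\le(K/\mathrm e)^K$ and $\binom sK\le(\mathrm es/K)^K$, the remainder has norm at most $\mathrm e^4(12t)^N(sWL/t)^K$. ∎

## III. System Model

We use the model of [1]. The source is an irreducible DTMC with $N\ge3$ states, transition matrix $\mathbf Q$ and stationary probabilities $\pi_j$. The channel delay is $\text{DPH}(\boldsymbol\gamma,\mathbf G)$, with $\mathbf h=\mathbf 1-\mathbf G\mathbf 1$. The monitor holds the last delivered value. When $\hat X_t=j$, the source transmits in every slot with $\text{AoII}_t\ge\tau_j$, where $\tau_j$ is a positive integer. A change of source state preempts the packet.

Thus, from a transmitting slot with source state $i\ne j$ and channel phase $m$, the system

- moves to $(i,\ell)$ with probability $q_{ii}g_{m\ell}$;
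- moves to $(i',\ell)$, $i'\ne i,j$, with probability $q_{ii'}\gamma_\ell$;
- synchronizes at $j$ with probability $q_{ij}$;
- synchronizes at $i$, by a delivery, with probability $q_{ii}h_m$.

Table II of [1] prints $(1-q_{ii})h_m$ for the last probability. We follow the verbal description there, under which the probabilities sum to one. The *one-slot channel* is $\gamma=1$, $G=0$.

An out-of-sync slot with estimate $j$ costs $f_j(\text{AoII}_t)$, where $f_j$ is a nonzero polynomial with nonnegative coefficients. A transmitting slot costs an additional $\lambda\ge0$. We write $J(\boldsymbol\tau)$ for the long-run average cost and $J^*=\inf_{\boldsymbol\tau}J(\boldsymbol\tau)$. Optimality always refers to this class of policies.

All data are rational. The input size $|I|$ is the total binary length of $\mathbf Q,\boldsymbol\gamma,\mathbf G,\lambda$ and the full coefficient lists of the $f_j$. Only states in $\mathcal S=\{i:q_{ii}>0\}$ can be delivered. We assume $\mathcal S\neq\emptyset$, so estimates outside $\mathcal S$ are transient and can be ignored.

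## IV. Semi-Markov Decision Process Formulation

We use the SMDP of [1], but place an embedded point at every in-sync slot. This does not change $J$. A *cycle* is one in-sync slot together with the $Z\ge0$ out-of-sync slots that follow it. For a cycle starting at $j\in\mathcal S$ with threshold $\tau$, let

- $r_j(\tau)$ be its expected cost;
- $d_j(\tau)=1+\mathbb E[Z]$ be its expected duration;
- $\rho_{ji}(\tau)$ be the probability that the next cycle starts at $i$.

Suppose a source path from $j$ to $i\in\mathcal S$ has its interior outside $\mathcal S$. The source may follow it and remain at $i$ until delivery, so $\rho_{ji}(\tau)>0$ for every $\tau$. The embedded chain is therefore irreducible on $\mathcal S$ under every policy.

Let $x_j$ be the long-run fraction of slots that are in sync at $j$. Then
$$J=\sum_jx_jr_j,\qquad\sum_jx_jd_j=1,\qquad x_i=\sum_jx_j\rho_{ji}. \tag{7}$$
Since $r_j\ge f_j(1)(d_j-1)$ and $d_j-1\ge1-q_{jj}$, we have
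$$J^*\ge J_0:=\tfrac12\min_jf_j(1)(1-q_{jj})>0. \tag{8}$$
Finally, if every out-of-sync slot costs at least one, then
$$\pi_j-J\le x_j\le\pi_j. \tag{9}$$

## V. Calculation of the Thresholds

**Theorem 2.** *Given an instance and $\epsilon\in(0,1)$, a deterministic algorithm finds $\boldsymbol\tau$ with $J(\boldsymbol\tau)\le(1+\epsilon)J^*$ in time*
$$L(\mathbf Q)\cdot\mathrm{poly}(|I|,\log(1/\epsilon))\ \le\ g(N)\cdot\mathrm{poly}(|I|,\log(1/\epsilon)).$$
*Time $\mathrm{poly}(|I|,\log(1/\epsilon))$ suffices if the source is reversible. Time $\alpha^{-1}\mathrm{poly}(|I|,\log(1/\epsilon))$ suffices if all $q_{ii}\ge\alpha>0$.*

**Proof.** Take an admissible pair from Theorem 1 or Lemma 1. We give an algorithm with running time $LW\cdot\mathrm{poly}(|I|,\log(1/\epsilon))$. It uses two small rationals $\eta\le1/N$ and $\theta$, which are fixed at the end.

*a) Calculation of the SMDP parameters.* Let $\mathbf b_j=(q_{ji})_{i\ne j}$. Let $\mathbf A_{j2}$ be the matrix of transitions among the pairs $(i,m)$ in Section III, and let $\boldsymbol\Theta=\mathbf I\otimes\boldsymbol\gamma$.

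Threshold $\tau$ behaves like never transmitting until the age reaches $\tau$. At that age the source has the sub-probability distribution $\mathbf b_j\mathbf A_j^{\tau-1}$. Hence each parameter $F\in\{r_j,d_j,\rho_{ji}\ (i\ne j)\}$ has the form
$$F(\tau)=F_\infty+\mathbf b_j\mathbf A_j^{\tau-1}\mathbf w_F(\tau). \tag{10}$$
Here $F_\infty$ is the value without transmissions, and $\mathbf w_F$ is the difference between the continuation values in the two regimes. For example,
$$\mathbf w_{r_j}(\tau)=\sum_{k\ge0}\Big[(f_j(\tau+k)+\lambda)\boldsymbol\Theta\mathbf A_{j2}^k\mathbf 1-f_j(\tau+k)\mathbf A_j^k\mathbf 1\Big].$$
This is a polynomial in $\tau$, and the other vectors $\mathbf w_F$ are constant. Their coefficients, and $F_\infty$, are computable in polynomial time from $(\mathbf I-\mathbf A_j)^{-1}$ and $(\mathbf I-\mathbf A_{j2})^{-1}$.

Let $q_*$ be the least positive entry of $\mathbf Q$. Irreducibility gives $\|\mathbf A_j^N\|\le1-q_*^N$. We can thus compute $\tau_{\max}$, with $\log\tau_{\max}=\mathrm{poly}(|I|,\log(1/\eta))$, such that $|F(\tau)-F(\tau_{\max})|\le\eta$ for all $\tau\ge\tau_{\max}$.

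Split the exponents $0\le t<\tau_{\max}$ into residue classes modulo $L$. Cover each class greedily by progressions $\{t+Ls:0\le s\le t/(2WL)\}$, truncating the last one. Successive starting points grow by a factor of at least $1+1/(2W)$. There are therefore $O(LW\log\tau_{\max})$ progressions in total.

On each progression, substitute the sum in (6) into (10). A degree $K=\mathrm{poly}(|I|,\log(1/\eta))$ makes the error at most $\eta/4$. We compute $\mathbf A_j^t$ and $\mathbf A_j^L$ by repeated squaring with rounding. Each multiplication at most triples the existing error, and the sum in (6) amplifies it by $2^{O(K\log\tau_{\max})}$. So polynomially many digits keep the additional error below $\eta/4$.

After adding $\eta/2$, we have piecewise polynomial functions $\tilde F$, of polynomial degree and bit length, with
$$F\le\tilde F\le F+\eta\quad\text{on }\{1,\dots,\tau_{\max}\}.$$
Put $\tilde F(\tau)=\tilde F(\tau_{\max})$ for larger $\tau$. Then $|\tilde F-F|\le2\eta$ everywhere.

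*b) Calculation of the values.* Consider the following discounted linear program in the variables $V_j$, $j\in\mathcal S$: maximize $\sum_jV_j$ subject to
$$\theta\tilde d_j(\tau)V_j+\sum_{i\ne j}\tilde\rho_{ji}(\tau)(V_j-V_i)\le\tilde r_j(\tau),\qquad j\in\mathcal S,\ 1\le\tau\le\tau_{\max}. \tag{11}$$
The point $\mathbf V=\mathbf 0$ is feasible. Put $C=1+\max_jr_j(1)$. The constraint with $\tau=1$ at a largest coordinate gives $\theta\max_jV_j\le C$, so an optimum exists.

For a given $\mathbf V$, the slack in (11) is a univariate rational polynomial on each progression. Its minimum over the integers is found in polynomial time, by isolating the real roots of its derivative and checking the neighboring integers and the endpoints. This is an exact separation oracle with running time $LW\cdot\mathrm{poly}$.

Given such an oracle, the ellipsoid method solves a rational linear program exactly. The number of calls and the additional work are polynomial in the dimension and in the bit lengths of the objective and of a single constraint [15, Thm. 6.4.9].

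At the optimum, each $j$ has a tight constraint. Otherwise $V_j$ could be increased, since this only relaxes the constraints of the other states. The oracle finds a tight threshold $\hat\tau_j$ for each $j$, and we output $\hat{\boldsymbol\tau}$.

*c) Calculation of the error.* The tight constraint at a smallest coordinate shows that $\mathbf V\ge\mathbf 0$. Let $\Delta_j=\max_iV_i-V_j$. As $\sum_{i\ne j}\tilde\rho_{ji}(1)\le2$, the constraints with $\tau=1$ give
$$\sum_{i\ne j}\rho_{ji}(1)\Delta_i\le C+2\Delta_j.$$
Let $\rho_*$ be the least positive $\rho_{ji}(1)$. Starting from a state with $\Delta_j=0$ and using irreducibility, we obtain
$$\Delta_i\le H:=C(3/\rho_*)^N\quad\text{for all }i.$$
The number $H$ has polynomial bit length and does not depend on $\theta$ or $\eta$.

Put $\bar J=\theta\max_iV_i\le C$, and define the true residual
$$\mathcal R_j(\tau)=r_j(\tau)-\bar Jd_j(\tau)-\sum_{i\ne j}\rho_{ji}(\tau)(V_j-V_i).$$
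For every $\tau\ge1$, it differs from the corresponding slack in (11) by at most $\epsilon'd_j(\tau)$, where
$$\epsilon'=\theta H+2\eta(1+C+NH).$$
By (7), every policy satisfies $J(\boldsymbol\tau)-\bar J=\sum_jx_j\mathcal R_j(\tau_j)$. All slacks are nonnegative, and those of $\hat{\boldsymbol\tau}$ are zero. Hence $J^*\ge\bar J-\epsilon'$ and $J(\hat{\boldsymbol\tau})\le\bar J+\epsilon'$.

Finally, choose $\theta$ and $\eta$, of polynomial bit length, so that $2\epsilon'\le\epsilon J_0$. The claim follows from (8). ∎

## VI. Hardness Results

We now consider two special cases, both with the one-slot channel.

- **Problem I.** Here $f_j(t)=t$ for all $j$, and $\epsilon$ is part of the input, in binary. Find $\boldsymbol\tau$ with $J(\boldsymbol\tau)\le(1+\epsilon)J^*$.
- **Problem II.** Here $\lambda=0$ and $f_j(t)=w_jt$, with $w_j=1$ for all but one $j$. Find $\boldsymbol\tau$ with $J(\boldsymbol\tau)\le2J^*$.

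The exponential time hypothesis (ETH) implies that 3-colorability of graphs with $n$ vertices and $O(n)$ edges cannot be decided in time $2^{o(n)}$ [16]. Its strong form (SETH) states that there is no $c>0$ such that, for every $k$, $k$-SAT on $n$ variables can be solved in time $2^{(1-c)n}\mathrm{poly}(n)$ [17].

**Theorem 3.** *Each of Problems I and II has the following properties.*

1. *It is NP-hard. Problem II remains NP-hard if the factor 2 is replaced by $\exp(N^c)$, for any fixed $c<1/2$.*
2. *Under ETH, it cannot be solved in time $\exp(N^c)\,\mathrm{poly}(|I|)$ for any $c<1/3$.*
3. *Under SETH, it cannot be solved in time $L(\mathbf Q)^{1-c}\,\mathrm{poly}(|I|)$ for any $c>0$.*

### A. Encoding Assignments by Ages

Take a constraint satisfaction problem with $n$ variables over $\{0,\dots,D-1\}$, $D\ge2$. It has $E\ge1$ constraints, each on between one and $k$ variables. Fix an integer $R\ge2$, and let $m\ge2$ be the least integer such that
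$$2^m\ge6mE(6RU)^5,\qquad\text{where } P=(6m+1)D,\quad U=2(2P)^n. \tag{12}$$
Then $m=O(\chi\log\chi)$ with $\chi=n\log_2 D+\log_2(RE)$.

The interval $(P,2P]$ contains more than $P/(3\ln2P)$ primes [18]. By (12), this number is at least $n$. Choose distinct primes $p_1,\dots,p_n$ from it. An integer $t$ encodes the assignment $\mathbf a(t)$ with
$$a_v(t)=\Big\lfloor\frac{t\bmod p_v}{6m+1}\Big\rfloor\bmod D.$$
Every value of a variable occupies a run of $6m+1$ consecutive residues. If a solution exists, the Chinese remainder theorem therefore gives $\tau^*$ such that
$$6m+1<\tau^*\le U,\qquad\mathbf a(t)\text{ is a solution for }\tau^*-6m\le t\le\tau^*. \tag{13}$$

For constraint $e$, let $\ell_e$ be the product of the primes of its variables. Its *ring* consists of the states $(e,t)$, $t\in\mathbb Z/\ell_e\mathbb Z$. The state $(e,t)$ is *bad* if $\mathbf a(t)$ violates $e$. Both sources below contain all the rings and two further states, $0$ and $1$. Both are irreducible and aperiodic.

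### B. Source I: Ordinary AoII

Let $B=C_0EU^2$, where $C_0$ is a sufficiently large absolute integer constant. The constants in $O(\cdot)$ below are absolute and do not depend on $C_0$. Set $\lambda=B^{10}$, $\beta=B^{-9}$, $\Lambda=B^{20}$, and
$$u_{e,t}=B+\tfrac12\mathbb 1\{(e,t)\text{ is bad}\},\qquad\xi_{e,t}=\frac{1+u_{e,t+1}-u_{e,t}}{u_{e,t+1}}\in\Big[\frac1{3B},\frac2B\Big].$$
The transitions are as follows.

- State $0$ is left with probability $1/\Lambda$. On leaving, the source goes to $1$ with probability $1-\beta$, and to each $(e,1)$ with probability $\beta/E$.
- State $1$ moves to $0$ with probability $1/\Lambda$, and otherwise stays.
- State $(e,t)$ exits to $0$ with probability $B^{-3}$. Given no exit, it stays with probability $\xi_{e,t}$ and otherwise advances to $(e,t+1)$.

By construction, $u_{e,t}=1+(1-\xi_{e,t})u_{e,t+1}$. So, ignoring exits, $u_{e,t}$ is the expected number of transmitting slots needed for a delivery from $(e,t)$. Starting at a bad state costs half a slot more.

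**Lemma 3.** *If a solution exists and $J(\boldsymbol\tau)\le(1+B^{-10})J^*$, then $\mathbf a(\tau_0)$ is a solution.*

**Proof.** Define
$$\Psi(\tau)=\Lambda\big[r_0(\tau)+\lambda(1-\rho_{00}(\tau))\big].$$
This is the expected cost of a mismatch with estimate $0$, with a surcharge $\lambda$ if it ends in a delivery. Let $v(\tau)$ be the number of constraints violated by $\mathbf a(\tau)$.

*a) Calculation of $\Psi$.* Suppose $\tau\le2B$. The branch through state $1$ contributes $2\lambda(1-\beta)+\tau(\tau+1)/2+O(1)$.

In ring $e$, ignoring exits, the state at age $\tau$ is $(e,\tau)$ except with probability $O(\tau/B)$. The time to delivery has second moment $O(B^2)$. Hence exits change the expected number of transmissions and deliveries by $O(1/B)$, and the AoII cost of the rings contributes $O(\beta B^2)$. Since $\beta\lambda=B$,
$$\Psi(\tau)=\Psi_0+\frac{Bv(\tau)}{2E}+\frac{\tau^2}2+O(\tau),\qquad\Psi_0=2\lambda(1-\beta)+B(B+1). \tag{14}$$

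Suppose instead $\tau>2B$. A sojourn in state $1$ exceeds $\lambda$ slots with probability at least $1-\lambda/\Lambda$. The mismatch then either ends in a delivery at age $\tau$, or has AoII cost at least $\lambda^2/2$. Thus
$$\Psi(\tau)\ge(1-\beta)(1-\lambda/\Lambda)(2\lambda+2B^2)\ge\Psi_0+B.$$
In both cases, $v(\tau)\ge1$ implies $\Psi(\tau)\ge\Psi_1:=\Psi_0+B/(3E)$.

*b) Lower bound.* Let $v(\tau_0)\ge1$. Every departure of the estimate from $0$ is followed by a delivery of $0$, which costs at least $\lambda$ in a cycle of another type. Using (9),
$$J\ge x_0\Psi_1/\Lambda\ge(\pi_0-J)\Psi_1/\Lambda.$$
As $\Psi_1\le3\lambda$ and $\Lambda=\lambda^2$, this gives
$$\Lambda J/\pi_0\ge\Psi_1-\Psi_1^2/\Lambda\ge\Psi_0+C_0U^2/3-9. \tag{15}$$

*c) Upper bound.* Use $\tau_0=\tau^*$, $\tau_1=1$, and threshold $B^4$ at every ring state. Let $Y_j$ be the expected cost from synchronization at $j\ne0$ until the estimate returns to $0$. It is finite by irreducibility.

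From $j=1$, this cost is $\lambda+1$, except with probability $1/\Lambda$. From a ring state, the source normally reaches $0$ within $B^4$ slots and remains there for $B^4$ further slots. There is then exactly one transmission, and the cost is at most $\lambda+2B^8$. This course fails with probability at most $\exp(-B)+B^{-16}$.

When a failure first occurs, the cost so far is $O(\lambda)$ and the age is at most $B^4+1$. Every transmitting slot ends the mismatch with probability at least $1/(4B)$. So the next synchronization costs $O(B^{11})$ in expectation, and failures add $O(B^{-16})(B^{11}+\max_iY_i)$ to $Y_j$.

It follows that $\max_iY_i=O(\lambda)$. In turn, $Y_1\le\lambda+O(1)$, and $Y_j\le\lambda+O(B^8)$ on the rings. Therefore
$$J=x_0\Big(r_0+\sum_{j\ne0}\rho_{0j}Y_j\Big)\le\frac{\pi_0}\Lambda\big(\Psi(\tau^*)+O(1)+O(\beta B^8)\big).$$
By (13) and (14), $(1+B^{-10})\Lambda J^*/\pi_0\le\Psi_0+O(U^2)$. For large $C_0$, this is smaller than (15). ∎

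### C. Source II: Estimate-Dependent Slopes

In Source I, a wrong residue changes the cost only slightly. To amplify the effect, we add a *filter* $y_1,\dots,y_m$ whose last state $z=y_m$ is an expensive estimate. If the source enters the filter after transmissions have begun, an earlier filter state is almost always delivered first. Thus $z$ is delivered mainly when the source entered shortly before the threshold.

Set $B=6RU$, $\beta=1/(mB^2)$ and $\Lambda=mB^32^m$, so that $B/\Lambda=\beta2^{-m}$. Let $\lambda=0$, $f_z(t)=2^mt$, and $f_j(t)=t$ otherwise. The transitions are as follows.

- State $0$ is left with probability $1/\Lambda$. On leaving, the source goes to $1$ with probability $1-2\beta$, to each $y_i$ with probability $\beta/m$, and to each $(e,1)$ with probability $\beta/E$.
- State $1$ moves to $0$ with probability $1/\Lambda$, and otherwise stays.
- State $y_i$ stays or advances to $y_{i+1}$ with probability $1/2$ each, where $y_{m+1}=0$.
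- State $(e,t)$ advances to $(e,t+1)$ with probability $1-1/B$. Otherwise it exits, to $y_1$ if it is bad and to $0$ if it is not.

**Lemma 4.** *If a solution exists and $J(\boldsymbol\tau)\le RJ^*$, then $\tau_0>2m$ and $\mathbf a(t)$ is a solution for some $t\in[\tau_0-2m,\tau_0-1]$.*

**Proof.** *a) Upper bound.* Set all thresholds to $\tau=\tau^*\le B$. Once transmissions have begun, the mismatch ends within any two slots with probability at least $1/(2B)$. Its remaining duration thus has second moment at most $32B^2$. For an event $\mathcal E$ determined by the source path up to age $\tau+1$, we obtain
$$\mathbb E[Z^2;\mathcal E]\le(2\tau^2+64B^2)\mathbb P(\mathcal E)\le66B^2\mathbb P(\mathcal E).$$
A mismatch with estimate $0$ or $1$ has $Z=\tau$ if the source moves to the other of these two states and stays for $\tau$ steps. This fails with probability at most $3\beta$ and $\beta$, respectively. Hence
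$$r_0\le\frac{\tau^2+198}\Lambda,\quad r_1\le\frac{\tau^2+66}\Lambda,\quad r_{y_i}\le66B^2\ \ (i<m),\quad r_z\le66B^22^m.$$
The source enters each $y_i$ at rate at most $2\beta/\Lambda$ and stays for two slots on average. So $x_{y_i}\le4\beta/\Lambda$.

It remains to bound $x_z$. Hoeffding's inequality gives $\mathbb P(\mathrm{Bin}(6m)<m)\le2^{-m}$. With estimate $0$, (13) shows that the source can enter the filter only at an age at most $\tau-6m$, or at $y_1$ at an age above $\tau$. In the first case, it is still in the filter at age $\tau$ with probability at most $2^{-m}$. In the second case, delivering $z$ requires passing $y_1,\dots,y_{m-1}$ without a self-transition, which has probability $2^{1-m}$. Thus
$$\rho_{0z}\le4\beta2^{-m}/\Lambda.$$
With any other estimate, $0$ is delivered if the source reaches it by age $\tau$ and stays through age $\tau+1$. This gives
$$\rho_{1z}\le\beta2^{-m}/\Lambda,\qquad\rho_{y_iz}\le2^{1-m}\ \ (i<m),\qquad1-\rho_{zz}\ge1/4.$$
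The balance equation in (7) now yields $x_z\le52m\beta2^{-m}/\Lambda$. Summing $x_jr_j$ and using $U\ge104$,
$$J^*\le(2\tau^2+3960)/\Lambda\le3U^2/\Lambda.$$

*b) Lower bound.* Now let $J(\boldsymbol\tau)\le RJ^*$. Then $J<B^2/(12\Lambda)$. An excursion from $0$ has mean length at most $\Lambda$, so $\pi_0\ge1/2$, and (9) gives $x_0\ge1/3$.

If $\tau_0>B$, the branch through state $1$ gives $r_0\ge B^2/(4\Lambda)$, a contradiction. So $\tau_0\le B$. Let $\zeta$ be the probability that a cycle starting at $0$ is in state $z$ at age $\tau_0$. Suppose the conclusion of the lemma fails. There are two cases.

If $\tau_0\le2m$, direct entries into the filter give
$$\zeta\ge\frac\beta{m\Lambda}\mathbb P(\mathrm{Bin}(\tau_0-1)\le m-1)\ge\frac\beta{2m\Lambda}.$$

Otherwise, every $\mathbf a(t)$ with $t\in[\tau_0-2m,\tau_0-1]$ violates a constraint. For each such $t$, the source enters $y_1$ from a ring at age $t+1$ with probability at least $\beta/(3EB\Lambda)$, since $(1-1/B)^{B-1}>1/3$. These events are disjoint, so
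$$\zeta\ge\frac\beta{3EB\Lambda}\sum_{s=0}^{2m-1}\mathbb P(\mathrm{Bin}(s)=m-1)\ge\frac\beta{6EB\Lambda}.$$
The last step holds because the sum is at least $\mathbb P(\mathrm{Bin}(2m-1)\ge m-1)\ge1/2$.

As $B\ge m$, both cases give $\rho_{0z}\ge\zeta/2\ge\beta/(12EB\Lambda)$. Also $r_z\ge2^{m-1}$. By (7) and (12),
$$J\ge x_0\rho_{0z}r_z\ge\frac{2^m}{72mEB^3\Lambda}\ge\frac{B^2}{12\Lambda},$$
a contradiction. ∎

The policy in part a) uses one common threshold. The same proof therefore applies to the optimization of the single-threshold benchmark of [1].

### D. Proof of Theorem 3

Both sources have $N\le m+2+E(2P)^k$ states, and all their parameters have $O(m)$ bits. By Lemmas 3 and 4, an algorithm for either problem decides satisfiability: we run it and test at most $2m$ assignments read off from $\tau_0$. We take $R=2$ unless stated otherwise.

*1)* Graph 3-coloring has $D=3$, $k=2$ and $E\le n^2$, so the construction takes polynomial time. For the stronger statement, take $R=2^{n^b}$ with a fixed integer $b\ge1$. Then $N=O(n^{2b+2}\log^2n)$. If $c<1/2$, we can choose $b>(2b+2)c$, and then $\exp(N^c)\le R$ for large $n$.

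*2)* For graphs with $O(n)$ edges, $N=O(n^3\log^2n)$. If $c<1/3$, then $\exp(N^c)\,\mathrm{poly}(|I|)=2^{o(n)}$.

*3)* We may assume $c<1$. Take a $k$-SAT formula on $n_0$ variables without repeated clauses. Group the variables into $n=\lceil n_0/b\rceil$ blocks of $b=\lceil(4/c)\log_2n_0\rceil$ bits, so that $D=2^b$. Then $m=O(n_0\log n_0)$, and the instance has polynomial size for fixed $k$ and $c$. For large $n_0$,
$$\prod_vp_v\le(2P)^n\le2^{(1+c/2)n_0}.$$
In both sources $B\ge2^{n_0}$, so for large $n_0$ no transition of probability at most $2/B$ is heavy. The only simple cycles formed by the remaining transitions are loops and whole rings. Hence $L(\mathbf Q)$ divides $\prod_vp_v$. The assumed algorithm would then solve $k$-SAT in time $2^{(1-c/2)n_0}\mathrm{poly}(n_0)$ for every $k$, contradicting SETH. ∎

Theorems 2 and 3 match in their dependence on $L(\mathbf Q)$, under SETH. The hard instances use exponentially small probabilities and exponentially large weights, and the polynomial factors in Theorem 2 have not been optimized. Two questions remain open. Under ETH, the best exponent $c$ in a running time $\exp(N^{c+o(1)})\,\mathrm{poly}$ lies between $1/3$ and $1/2$, and we do not determine it. We also do not know whether ordinary AoII admits a polynomial-time approximation for each fixed $\epsilon$ on all sources.

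## References

[1] I. Cosandal, S. Ulukus, and N. Akar, "Semi-Markov decision process framework for age of incorrect information minimization," arXiv:2512.04077, 2025.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, 2020.

[3] I. Cosandal, N. Akar, and S. Ulukus, "Multi-threshold AoII-optimum sampling policies for CTMC information sources," arXiv:2407.08592, 2024.

[4] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing functions of age of incorrect information for remote estimation," arXiv:2504.10451, 2025.

[5] I. Cosandal, S. Ulukus, and N. Akar, "Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies," arXiv:2606.32010, 2026.

[6] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369, 2026.

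[7] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *ACM STOC*, 1973.

[8] V. D. Blondel and N. Portier, "The presence of a zero in an integer linear recurrent sequence is NP-hard to decide," *Linear Algebra Appl.*, vol. 351–352, 2002.

[9] P. C. Bell and P. Semukhin, "Decision questions for probabilistic automata on small alphabets," arXiv:2105.10293, 2021.

[10] K. Chatterjee and L. Doyen, "Stochastic processes with expected stopping time," arXiv:2104.07278, 2021.

[11] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[12] F. I. Karpelevich, "On the characteristic roots of matrices with nonnegative elements," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 15, 1951.

[13] E. Landau, "Über die Maximalordnung der Permutationen gegebenen Grades," *Arch. Math. Phys.*, ser. 3, vol. 5, 1903.

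[14] B. Nagy and J. Zemánek, "A resolvent condition implying power boundedness," *Studia Math.*, vol. 134, 1999.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[17] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[18] P. Finsler, "Über die Primzahlen zwischen $n$ und $2n$," in *Festschrift zum 60. Geburtstag von Prof. Dr. Andreas Speiser*, 1945.
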